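# The Approximation Limit of Duality-Gap Coreset Selection under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Coreset Selection (DRCS) keeps $m$ of $n$ training instances so that the worst-case duality gap is small when the instance weights vary in a Euclidean ball of radius $S$. The gap determines a certified radius for the retrained model, and DRCS minimizes it by greedy heuristics. We determine how well any polynomial-time algorithm can minimize this radius, for $L_2$-regularized models with $k$ features and $0<S^2\le m/2$. Assuming $\mathrm P\ne\mathrm{NP}$, the optimal approximation ratio is
$$\Theta\Big(1+\sqrt{\min\{k,\,m,\,n-m\}}\,/\,S\Big).$$
For $S=o(\sqrt m)$ we also find the leading constant in two regimes. When the dimension is unrestricted, the ratio is asymptotic to $\sqrt m/S$. When $k\le S$ and $S$ grows polynomially with $m$, it tends to $2$. The latter constant is for the whole ball, which then contains signed weights. The greedy heuristics have no finite ratio. As a by-product, selecting $m$ columns of least spectral norm has approximation threshold exactly $2$.

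## 1 Introduction

A coreset is often chosen before anyone knows where the model will be deployed. Under covariate shift, its instances are later reweighted and the model is retrained on them. Tanaka et al. (2025) proposed DRCS for this situation. Their method has two steps. It first bounds the worst-case validation error through a ball that contains every retrained model. It then deletes instances greedily so that this ball stays small.

The second step comes with no guarantee. This paper asks how much a better selection algorithm could achieve.

The answer depends on the amount of shift. Without shift, the objective asks only that the coreset reproduce the average gradient. Cancellation can make the optimum zero, and detecting such cancellation is NP-hard. With shift, the adversarial weights undo cancellation, so a good coreset must also have a gradient matrix of small spectral norm. We show that this second requirement makes the problem approximable, and that the optimal ratio improves as $S$ grows.

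The basic idea of our algorithm is to write both requirements as one matrix inequality and to round a fractional coreset without violating it. The lower bounds hide an exact cover in the gradients. When no such cover exists, every coreset is as bad as a random one, either in its mean or in its spectral norm.

### 1.1 Contribution

Let $h=\min\{k,m,n-m\}$. For $L_2$ regularization and $0<S^2\le m/2$, our contributions are as follows.

- We give a deterministic polynomial-time algorithm whose certified radius is within $O(1+\sqrt h/S)$ of the optimum (Theorem 3.1).
- We prove matching NP-hardness for the logistic and hinge losses, including the leading constants in the two regimes above (Theorem 3.2).
- We determine the threshold $2$ for minimum spectral norm column selection (Corollary 3.3). The best earlier hardness factor that we know is $2/\sqrt3$.
- We show that each greedy approach of DRCS can miss a coreset of radius zero (Proposition 3.4).

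## 2 Problem Settings

In this section, we formulate the selection problem and reduce it to a problem about vectors.

### 2.1 Preliminaries and Notations

Norms are Euclidean for vectors and spectral for matrices. Let $\psi_i\in\mathbb R^k$ be the feature vector of instance $i\in[n]$ multiplied by its label. Let $\ell:\mathbb R\to\mathbb R$ be a convex loss, and let $\lambda>0$. A *coreset* is a set $C\subset[n]$ of size $m<n$. The weights range over
$$\mathcal W=\{w:\|w-\mathbf 1\|\le S\},\qquad 0<S^2\le m/2 .$$
With $p_i=w_i/\sum_{j\in C}w_j$, the primal and dual objectives are
$$P_{C,w}(\beta)=\sum_{i\in C}p_i\ell(\psi_i^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad
D_{C,w}(\alpha)=-\sum_{i\in C}p_i\ell^*(-\alpha_i)-\frac1{2\lambda}\Big\|\sum_{i\in C}p_i\alpha_i\psi_i\Big\|^2 .$$
Let $(\beta^*,\alpha^*)$ be optimal for the full dataset with uniform weights. The duality gap and the *certified radius* are
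$$\mathrm{DG}(C,w)=P_{C,w}(\beta^*)-D_{C,w}(\alpha^*),\qquad R(C)=\sqrt{\tfrac2\lambda\max_{w\in\mathcal W}\mathrm{DG}(C,w)} .$$
These are the definitions in the main theorem of Tanaka et al. The quadratic expansion in their pseudocode omits the normalizing sum; we follow the definitions.

DRCS certifies a validation instance with signed feature vector $\psi'$ exactly when its *margin* $\beta^{*\top}\psi'/\|\psi'\|$ exceeds $R(C)$. Its error bound is $0$ if all validation instances are certified and $1$ if none is.

### 2.2 The Radius Minimization Problem

Let $R^*=\min_{|C|=m}R(C)$. An algorithm has *ratio* $\Gamma$ if it always returns $C$ with $R(C)\le\Gamma R^*$. It then certifies every validation instance of margin above $\Gamma R^*$, and its ratio for the duality gap is $\Gamma^2$.

Put $z_i=\alpha_i^*\psi_i-\lambda\beta^*$. Let $Z_C$ be the matrix with columns $z_i$, $i\in C$. Write $b_C=Z_C\mathbf 1$ and $M_C=Z_CZ_C^\top$.

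**Lemma 2.1.** *Let $s=S/\sqrt{1-S^2/m}$. Then $R(C)=F(C)/(\lambda m)$, where*
$$F(C)=\max\{\|b_C+Z_Cq\|:\ \mathbf 1^\top q=0,\ \|q\|\le s\}.$$

*Proof.* Optimality gives $\ell(\psi_i^\top\beta^*)+\ell^*(-\alpha_i^*)=-\alpha_i^*\psi_i^\top\beta^*$. Completing the square yields $\mathrm{DG}(C,w)=\|\sum_{C}p_iz_i\|^2/(2\lambda)$.

The normalizing sum is positive because $S<\sqrt m$. Write $mp=\mathbf 1+q$ with $\mathbf 1^\top q=0$. A given $q$ occurs exactly when the ray through $\mathbf 1+q$ passes within distance $S$ of $\mathbf 1$. The squared distance is $m\|q\|^2/(m+\|q\|^2)$, so the condition is $\|q\|\le s$. ∎

Note that $S\le s\le\sqrt2S\le\sqrt m$. Let $\bar F(C)$ be the same maximum without the constraint $\mathbf 1^\top q=0$. Then
$$s\|Z_C\|\le\bar F(C),\qquad F(C)\le\bar F(C)\le(1+s/\sqrt m)F(C)\le2F(C).\tag{1}$$
The first bound follows by trying $\pm q$. For the upper bound on $\bar F$, split off the component of $q$ along $\mathbf 1$ and use $\|b_C\|\le F(C)$.

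## 3 Optimal Approximation of the Certified Radius

In this section, we present the upper and lower bounds. Complete proofs are in the appendices.

### 3.1 Upper and Lower Bounds

#### 3.1.1 Main Theorems

Like DRCS, our algorithm starts from the solution on the full dataset. Its input consists of $m$, rational vectors $z_i$, and a rational $S^2$.

**Theorem 3.1.** *For every rational $\nu\in(0,1]$, a deterministic algorithm, running in time polynomial in the input length and $1/\nu$, has ratio*
$$(1+\nu)\Big(1+\frac{2S}{\sqrt m}\Big)\min\left\{2+\nu+\frac7S\sqrt{\frac h\nu},\ \ (1+3\nu)\frac{\sqrt m}S+\frac3{\sqrt\nu}+\frac5{\nu^{3/2}S}\right\}.$$

**Theorem 3.2.** *Fix $\varepsilon>0$, $\lambda>0$, and the logistic or hinge loss. Fix a rule $S=S(m)$ such that $S^2\in(0,m/2]$ is rational and computable in time $\mathrm{poly}(m)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has any of the following ratios, even for datasets with $\|\psi_i\|\le1$.*

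- *(a) $(1-\varepsilon)\sqrt{m/S^2-1}$.*
- *(b) $2-\varepsilon$ on instances with $k\le S$, provided that $S\ge m^{\Omega(1)}$.*
- *(c) $c_0\sqrt h/S$ on instances with $(k,m,n-m)=(\lceil h^{a_1}\rceil,\lceil h^{a_2}\rceil,\lceil h^{a_3}\rceil)$. Here $c_0>0$ is an absolute constant, and $a_1,a_2,a_3$ are any fixed rationals with minimum $1$.*

Letting $\nu\to0$ slowly in Theorem 3.1, we obtain the following optimal ratios.

| Regime | Optimal ratio if $\mathrm P\neq\mathrm{NP}$ |
|---|---|
| $k$, $m$, $n-m$ polynomially related | $\Theta(1+\sqrt h/S)$ |
| $k$ and $n$ unrestricted, $S=o(\sqrt m)$ | $(1+o(1))\sqrt m/S$ |
| $k\le S$ and $m^{\Omega(1)}\le S=o(\sqrt m)$ | $2+o(1)$ |

The second row covers the assumption $S\le1$ of Tanaka et al.

The hard instances have two further properties, proved in Appendix C.

- For the hinge loss and $S\le1$, $R(C)$ equals the true worst-case distance of the retrained model from $\beta^*$. A sharper estimate of that distance therefore cannot avoid (a) or (c).
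- Let $\Gamma\ge1$ be any ratio in Theorem 3.2. It is NP-hard to tell whether the DRCS error bound is $1$ for every coreset, or whether some coreset makes it $0$ with all validation margins above $\Gamma R(C)$.

**Corollary 3.3.** *Fix $\varepsilon>0$. Given rational vectors, one can select $m$ of them in deterministic polynomial time with spectral norm at most $2+\varepsilon$ times the minimum. Given rational unit vectors in $\mathbb R^m$, it is NP-hard to tell whether some $m$ of them are orthonormal or every $m$ of them have spectral norm at least $2-\varepsilon$.*

#### 3.1.2 Proof Sketch

1. First, the S-lemma turns a bound on $\bar F(C)$ into a matrix inequality that is convex in the indicator vector of $C$. Solving it gives a fractional coreset.
2. Second, we append a coordinate $1$ to each $z_i$. Once the size is exactly $m$, a one-sided bound on the second moments of these vectors controls $b_C$ from both sides. We enlarge the fractional coreset slightly and round it one coordinate at a time.
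3. Third, we turn Label Cover into a set system. Either it has an exact cover, or the covering multiplicities of every large subfamily have mean squared deviation from $1$ at least nearly $1$. This proves (a) and (c).
4. Finally, we lift the set system so that it is locally a tree, and place a Hadamard basis on each set. Without an exact cover, a selection of norm at most $2$ must spread thinly over many bases. An Alon–Boppana argument then forces its norm close to $2$, which proves (b).

### 3.2 Greedy Coreset Selection

Greedy approach 1 of DRCS repeatedly makes the deletion that leaves the smallest worst-case gap. Approach 2 does the same with $w$ fixed at a maximizer for the full dataset. Approach 3 uses that $w$, ranks the single deletions once, and makes the best $n-m$ of them.

**Proposition 3.4.** *Let $m\ge4$ and $0<S^2\le m/2$, with the logistic or hinge loss. For each approach, applied to $\mathrm{DG}$ as defined above, there is a dataset with $k=3$ and $n=m+4$ on which $R^*=0$ but the output has $R(C)>0$.*

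*Proof.* By Lemma C.1 we may take the $z_i$, up to a common scale, to be $\pm ce_1$, $\pm e_2$ and $m$ zeros. The zeros give $R^*=0$. By (1), every other coreset has positive radius.

For approach 1, let $c=1$. Suppose that all four nonzero vectors remain, and let $s$ correspond to the size after the next deletion. Deleting a zero gives $F=\sqrt2s$. Deleting a nonzero vector gives $F\ge\sqrt{1+2s^2}$, by putting $q=\pm s/\sqrt2$ on the intact pair. So only zeros are deleted.

For approaches 2 and 3, let $c=2$. Every maximizing $q$ for the full dataset is supported on $\pm2e_1$. The fixed $w$ thus gives the same positive weight to $\pm e_2$ and to the zeros. Deleting one of $\pm e_2$ instead of a zero leaves the same normalizing sum and the same first coordinate, but it creates a nonzero second coordinate. So $\pm e_2$ survive all four deletions. ∎

## 4 Related Works and Limitations

### 4.1 Related Works

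**Coreset Selection.** The certified ball comes from gap safe screening (Ndiaye et al., 2015), which Hanada et al. (2024) adapted to uncertain weights. At $S=0$ our objective is mean matching, as in herding (Welling, 2009) and gradient matching (Killamsetty et al., 2021). Kirk (2026) proves NP-hardness of exact optimization for kernel mean matching. We know of no earlier approximation guarantee or lower bound for the DRCS objective with $S>0$.

**Column Selection.** Tropp (2009) made the Kashin–Tzafriri theorem algorithmic, and Ravichandran (2016) obtained sharper bounds by interlacing. Their guarantees are in terms of the whole matrix, not the best submatrix. The hardness factor $2/\sqrt3$ is due to Çivril and Magdon-Ismail (2009); Ipsen and Saibaba (2025) give a detailed proof.

Our constant $2$ corresponds to the bound $(1+\sqrt\delta)^2$ of Marcus et al. (2015) at $\delta=1$. Recent polynomial-time Kadison–Singer algorithms give two-sided rounding up to constant factors (Ezeunala and Jiang, 2026), including from fractional starting points (Jadbabaie et al., 2026). Spielman and Zhang (2022) prove hardness for that problem. Our Lemma A.1 is only one-sided, but it is elementary and yields both optimal constants. It draws on the barrier method (Batson et al., 2012), expected determinants (Marcus et al., 2015), and pipage rounding (Ageev and Sviridenko, 2004).

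**Hardness of Approximation.** Our set system is a version of the partition systems of Feige (1998). Barman et al. (2021) obtained Poisson-type thresholds from such systems. The order of growth in (c) parallels the discrepancy hardness of Charikar et al. (2011). Removing short cycles by a random construction follows Feder and Vardi (1998). Lemma A.2 uses the standard resolvent recursion on trees. It is related to the irregular Alon–Boppana bounds of Hoory (2005) and Srivastava and Trevisan (2018).

### 4.2 Limitations

The ratios concern the certified radius, not the true validation error. They are worst-case statements, and we report no experiments. Outside the last two rows of the table, we determine the ratio only up to a constant factor.

For $S>1$, the ball $\mathcal W$ contains negative weights. Restricting it to nonnegative weights changes $R$ by a factor of at most $18$. To see this, write $\mathbf 1+u=(\mathbf 1+u_+)-(\mathbf 1+u_-)+\mathbf 1$, and note that all normalizing sums lie within $S\sqrt m$ of $m$. The order $\Theta(1+\sqrt h/S)$ therefore survives this restriction. The constant $2$ is proved only for the whole ball.

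## 5 Conclusions

For $L_2$ regularization and $0<S^2\le m/2$, the selection step of DRCS can be improved from an unbounded ratio to $O(1+\sqrt h/S)$, and no further unless $\mathrm P=\mathrm{NP}$. Among polynomially related problem sizes, a constant ratio is then attainable exactly when $S^2=\Omega(h)$. The leading constant in the transition range $S^2\asymp h$ remains open.

## A Proofs of general lemmas

This appendix collects three lemmas that do not refer to learning.

**Lemma A.1 (rounding).** *Let $A$ be a symmetric matrix, let $a_1,\dots,a_n$ be vectors, and put*
$$N(y)=A-\sum_iy_ia_ia_i^\top,\qquad \Psi(y)=\sum_iy_i-\sum_iy_i(1-y_i)\,a_i^\top N(y)^{-1}a_i .$$
*If $y\in[0,1]^n$ and $N(y)\succ0$, then there is $v\in\{0,1\}^n$ with $N(v)\succ0$ and $\sum_iv_i\ge\Psi(y)$. For rational data, $v$ can be found in polynomial time.*

*Proof.* The function $d(y)=\det N(y)$ is affine in each coordinate, and $\partial_id=-d\,a_i^\top N^{-1}a_i$. Hence
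$$d\,\Psi=\sum_iy_i\big(d+(1-y_i)\partial_id\big)=\sum_iy_i\cdot d|_{y_i=1},$$
which is also affine in each coordinate. So, as a function of one fractional coordinate $\tau=y_i$, $\Psi$ is a ratio of two affine functions. Decreasing $\tau$ preserves $N\succ0$.

If $N\succ0$ at $\tau=1$, then $\Psi$ is monotone on $[0,1]$, and one endpoint does not decrease it.

Otherwise $N$ first becomes singular at some $\tau^*\in(y_i,1]$. On $[0,\tau^*)$ we then have $\Psi=c+c'/(\tau^*-\tau)$ for constants $c,c'$. Since $\Psi\le n$ on that interval, $c'\le0$. Thus moving to $\tau=0$ does not decrease $\Psi$.

Round the coordinates in turn, each time choosing the feasible endpoint with the larger $\Psi$. At the end, $\Psi(v)=\sum_iv_i$. ∎

**Lemma A.2 (projections on a tree).** *Let $0<\delta\le1/4$ and let $K\ge1$ be an integer. Consider a finite family of subsets $T$ of a finite set $X$ whose incidence graph has no cycle of length at most $4K+4$. Let $P_T$ be an orthogonal projection supported on the coordinates in $T$, with all diagonal entries on $T$ equal to $x_T\in(0,\delta]$. Suppose that $L_e=\sum_{T\ni e}x_T$ has average at least $1-\delta$ over $e\in X$. Then*
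$$\Big\|\sum_TP_T\Big\|\ge4(1-2\sqrt\delta)\frac K{K+1}.$$

*Proof.* Fix $\Lambda>\|\sum_TP_T\|$. For $e\in T$ and $0\le j\le K+1$, let $\mathcal T_j(e,T)$ consist of the sets reached from $e$ by paths of at most $2j-1$ edges whose first step is not to $T$. Define
$$c_j(e,T)=\min_{f_e=1}\Big\{\Lambda\|f\|^2-\sum_{T'\in\mathcal T_j(e,T)}f^\top P_{T'}f\Big\}>0,$$
and, for $j\le K$,
$$\Sigma_j(e,T)=\sup_{f_e=1}\Big\{f^\top P_Tf-\sum_{e'\in T\setminus\{e\}}c_j(e',T)f_{e'}^2\Big\}.$$
The ball of radius $2K+2$ about $e$ is a tree, so we can minimize on its branches separately. This shows that $\Lambda-\Sigma_j(e,T)$ is the corresponding minimum for the single branch through $T$. In particular, $\Sigma_j$ is finite. It also shows that
$$\Lambda=c_{j+1}(e,T)+\sum_{T'\ni e,\ T'\ne T}\Sigma_j(e,T').\tag{2}$$

Put
$$g=g_j(e,T)=\sum_{e'\in T\setminus\{e\}}\frac{(P_T)_{ee'}^2}{x_T\,c_j(e',T)}.$$
By Cauchy–Schwarz, $f^\top P_Tf\ge(P_Tf)_e^2/x_T$. Taking $f_{e'}=\tau(P_T)_{ee'}/c_j(e',T)$ gives $\Sigma_j\ge x_T[(1+\tau g)^2-\tau^2g]$ for every $\tau$. Finiteness forces $g<1$, and $\tau=1/(1-g)$ yields
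$$\Sigma_j(e,T)\ge\frac{x_T}{1-g_j(e,T)}.\tag{3}$$

Let $\mathbb E$ average over pairs $e\in T$ with probability proportional to $x_T$. Set $\theta_j=(1-\delta)\,\mathbb E[1/c_j]$. Since $\sum_{e\ne e'}(P_T)_{ee'}^2=x_T(1-x_T)$, we have $0<\theta_j\le\mathbb Eg_j<1$ for $j\le K$.

Now average (2), insert (3), and exchange the roles of $T$ and $T'$. Jensen's inequality and Cauchy–Schwarz give
$$\Lambda\ge\mathbb Ec_{j+1}+\mathbb E\frac{L_e-x_T}{1-g_j}\ge\frac{1-\delta}{\theta_{j+1}}+\frac{(\mathbb E\sqrt{L_e-x_T})^2}{1-\theta_j}.$$
By Jensen's inequality again, $\mathbb E\sqrt{L_e}=\sum_eL_e^{3/2}/\sum_eL_e\ge\sqrt{1-\delta}$. Both numerators are therefore at least $(\sqrt{1-\delta}-\sqrt\delta)^2\ge1-2\sqrt\delta$. Hence
$$\Lambda\ge\frac{4(1-2\sqrt\delta)}{1+\theta_{j+1}-\theta_j}.$$
Since $\theta_0,\dots,\theta_K\in(0,1)$, some $j<K$ has $\theta_{j+1}-\theta_j\le1/K$. ∎

**Lemma A.3 (permutations).** *Let $J,K,G,r$ be positive integers and let $\xi\in(0,1)$, with $r>K(2/\xi)^{K+1}$. For some $N$ there are permutations $\varphi_{j,i}$ of $[N]$, indexed by $j\in[J]$ and $i\in[r]$, with the following properties.*

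1. *For all distinct $j_1,\dots,j_K$ and all $H_1,\dots,H_K\subset[N]$ of size at least $\xi N$, some $i\in[r]$ and $p\in[N]$ satisfy $\varphi_{j_l,i}(p)\in H_l$ for every $l$.*
2. *At most $\xi N$ points are fixed by some nonempty reduced word of length at most $G$ in the symbols $\varphi_{j,i}^{\pm1}$.*

*Proof.* Choose the permutations independently and uniformly.

For property 1, fix the $j_l$, the $H_l$ and $i$. Expose the images of $p=1,\dots,\lceil\xi N/2\rceil$ in order. Each $p$ succeeds with conditional probability at least $(\xi/2)^K$. So all $i$ fail with probability at most $\exp(-r(\xi/2)^{K+1}N)\le e^{-KN}$. There are at most $J^K2^{KN}$ choices, so the total failure probability tends to $0$.

For property 2, follow a fixed reduced word from a fixed point. Until the trajectory first revisits a point, each step uses an unexposed value. A revisit therefore has probability at most $G^2/(N-G)$. The expected number of points fixed by some word is thus bounded independently of $N$. Markov's inequality completes the proof. ∎

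## B Proof of Theorem 3.1

For $x\in\mathbb R^n$, write $b(x)=\sum_ix_iz_i$ and $M(x)=\sum_ix_iz_iz_i^\top$. Let $\zeta$ be the $m$-th smallest of the norms $\|z_i\|$. If $\zeta=0$, output $m$ zero vectors. Otherwise let $r=\min_C\bar F(C)$. Then $s\zeta\le r\le2m\zeta$, by (1) and by considering the $m$ shortest vectors.

### B.1 Relaxation

**Lemma B.1.** *In polynomial time one can find rational $\omega^2,\sigma^2>0$ and $x\in[0,1]^n$ such that*
$$\sum_ix_i=m,\qquad x_i=0\text{ if }\|z_i\|>\sigma,\qquad\frac{b(x)b(x)^\top}{\omega^2}+\frac{M(x)}{\sigma^2}\preceq I.\tag{4}$$
*Moreover, $\omega^2+s^2\sigma^2\le(1+\nu)^2r^2$ and $V:=\sum_ix_i(1-x_i)\le\min\{k^2,m,n-m\}$.*

*Proof.* We use the S-lemma (Pólik and Terlaky, 2007). It states that if $f,g$ are quadratic functions, $g$ is positive somewhere, and $g\ge0$ implies $f\ge0$, then $f\ge\kappa g$ everywhere for some $\kappa\ge0$.

Let $C$ attain $r$. Apply the S-lemma to $f=r^2-\|b_C+Z_Cq\|^2$ and $g=s^2-\|q\|^2$. Put $\sigma^2=\kappa$ and $\omega^2=r^2-s^2\sigma^2$; the latter is nonnegative, as $q=0$ shows. Homogenizing gives
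$$\|\xi b_C+Z_Cq\|^2\le\omega^2\xi^2+\sigma^2\|q\|^2\quad\text{for all }\xi,q.$$
For any positive $\omega,\sigma$ at least this large, $[\,b_C/\omega\ \ Z_C/\sigma\,]$ is a contraction. So the indicator vector of $C$ satisfies (4).

Guess a power of two $r_0^2\in[r^2,2r^2]$. Try all pairs in which $\omega^2$ and $s^2\sigma^2$ are positive multiples of $\nu r_0^2/8$ not exceeding $2r_0^2$. One feasible pair has $\omega^2+s^2\sigma^2\le(1+\nu/2)r^2$. For each pair, the largest eigenvalue of the matrix in (4) is convex in $x$. Minimize it over the linear constraints to accuracy $\nu/2$ by the ellipsoid method. Among pairs for which the value found is at most $1+\nu/2$, take the one with the least $\omega^2+s^2\sigma^2$. Then multiply $\omega^2$ and $\sigma^2$ by $1+\nu/2$.

Finally, without enlarging the support, move $x$ to a vertex of the polytope in $[0,1]^n$ on which $\sum_ix_i$, $b(x)$ and $M(x)$ are fixed. At most $(k+1)(k+2)/2$ coordinates remain fractional, so $V\le(k+1)(k+2)/8\le k^2$. The bounds $V\le m$ and $V\le n-m$ are immediate. ∎

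### B.2 Rounding

From now on, choose units so that $\sigma=1$. Only $\sigma^2$ enters the computation, so the data stay rational. Let $W=\sum_ix_i(1-x_i)\|z_i\|^2$. By (4), $M(x)\preceq I$ and $W\le\min\{V,k\}$.

**Lemma B.2.** *Let $\gamma\in(0,1]$ and $a,c>0$ be rationals with*
$$(1+\gamma)(W/a+V/c)\le\gamma V,\tag{5}$$
*and put $t=1+\gamma+a$. In polynomial time one can find $C$ of size $m$ with*
$$M_C\preceq(1+\gamma)M(x)+aI,\qquad\|b_C-b(x)\|\le E:=\gamma\sqrt V+\sqrt{t(\gamma V+c)} .$$

*Proof.* Let $\Delta_i=\gamma x_i(1-x_i)$ and $y=x+\Delta\in[0,1]^n$. Apply Lemma A.1 with
$$a_i=(z_i,1),\qquad A=\sum_iy_ia_ia_i^\top+\operatorname{diag}(aI,c).$$
Since $y_i(1-y_i)\le(1+\gamma)x_i(1-x_i)$, condition (5) gives
$$\Psi(y)\ge m+\gamma V-(1+\gamma)(W/a+V/c)\ge m.$$
The lemma returns at least $m$ indices, and we let $C$ be any $m$ of them. For every unit vector $e$ and every real $\xi$,
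$$\sum_{i\in C}(e^\top z_i+\xi)^2\le\sum_iy_i(e^\top z_i+\xi)^2+a+c\xi^2 .$$
Taking $\xi=0$ proves the first claim. Expanding the squares and cancelling $m\xi^2$ gives
$$2\xi\,e^\top(b_C-b(y))\le t+(\gamma V+c)\xi^2 .$$
Optimizing $\xi$ yields $\|b_C-b(y)\|\le\sqrt{t(\gamma V+c)}$. Finally, $(e^\top b(\Delta))^2\le(\sum_i\Delta_i)\,e^\top M(\Delta)e\le\gamma^2V$. ∎

### B.3 Choice of parameters

Put $\bar r=\sqrt{\omega^2+s^2}$. If $V=0$, then $x$ is already a coreset, and (4) gives $\bar F\le\bar r$. Assume now that $V>0$.

For a unit vector $e$, Cauchy–Schwarz, (4) and Lemma B.2 give
$$|e^\top b(x)|+s\sqrt{e^\top M_Ce}\le\bar r\sqrt{(e^\top b(x))^2/\omega^2+e^\top M_Ce}\le\bar r\sqrt t .$$
Thus $\bar F(C)\le\bar r\sqrt t+E\le\bar r(\sqrt t+E/S)$, because $\bar r\ge S$. By (1) and Lemma B.1,
$$R(C)\le(1+\nu)(1+2S/\sqrt m)(\sqrt t+E/S)\,R^*.$$

*First choice.* Take $\gamma=\min\{1,k/V\}$, $a=2(1+\nu)$ and $c=a/(\nu\gamma)$. Then $W\le\gamma V=\min\{V,k\}\le h$, and (5) holds. Also $1/\gamma\le h$: if $V>k$, then $h=k$ and $V/k\le k$. Therefore $t\le4+2\nu$ and $c\le4h/\nu$. It follows that
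$$\sqrt t\le2+\nu,\qquad E\le\sqrt h+\sqrt{30h/\nu}\le7\sqrt{h/\nu}.$$

*Second choice.* Take $\gamma=\nu$, $a=(1+\nu)^2/\nu$ and $c=a/\nu$. Since $W\le V$, (5) holds. Here $t=(1+\nu)(1+2\nu)/\nu\le6/\nu$ and $c\le4/\nu^2$. It follows that
$$\sqrt t\le3/\sqrt\nu,\qquad E\le(1+3\nu)\sqrt m+5\nu^{-3/2}.$$

Using the choice with the smaller bound proves Theorem 3.1. ∎

For the algorithm in Corollary 3.3, omit the term in $b(x)$ from (4), and guess the optimal squared norm $\sigma^2\in[\zeta^2,m\zeta^2]$ within a factor $1+\nu$. The first choice of parameters then gives $\|Z_C\|^2\le(4+O(\nu))\min_{C'}\|Z_{C'}\|^2$.

## C Proof of Theorem 3.2

### C.1 From vectors to datasets

**Lemma C.1.** *Let $\tilde z_1,\dots,\tilde z_n$ sum to zero. Put $\psi_i=\tau(\tau\tilde z_i,1)$, where $\tau>0$ is so small that all $\|\psi_i\|^2<\min\{1,\lambda\}$. For the logistic and hinge losses, $\beta^*=(0,\beta_0)$ with $\beta_0>0$, and $z_i=\lambda\beta_0\tau(\tilde z_i,0)$. For the hinge loss and $S\le1$, $R(C)$ is the largest distance from $\beta^*$ of a model retrained on $C$.*

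*Proof.* Let $\beta_0>0$ solve $\lambda\beta_0=-\tau\ell'(\tau\beta_0)$. For the hinge loss, $\beta_0=\tau/\lambda$. At $(0,\beta_0)$ all scores $\psi_i^\top\beta$ are equal, and the gradient vanishes because $\sum_i\tilde z_i=0$. Hence $\alpha_i^*=\lambda\beta_0/\tau$, which gives the formula for $z_i$.

For the hinge loss and nonnegative weights, $\beta=\lambda^{-1}\sum_Cp_i\psi_i$ has all scores below $1$, so it minimizes $P_{C,w}$. Its distance from $\beta^*$ is $\|\sum_Cp_iz_i\|/\lambda$. ∎

The zero-sum condition costs nothing. Given vectors with sum $u$, add one coordinate and any number $d\ge2$ of *long vectors*. These equal $-u/d$ in the old coordinates and $L,\dots,L,-(d-1)L$ in the new one. By (1), a coreset containing a long vector has $F\ge sL/2$. Take $L$ so large that this exceeds the lower bounds proved below; polynomially many bits suffice. We may therefore prescribe arbitrary rational $z_i$ and ignore the long vectors, at the cost of two more features.

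### C.2 A set system

We use the following form of Label Cover (Arora et al., 1998; Raz, 1998; the regular version is in Feige, 1998). An instance is a biregular bipartite graph on $U\cup Y$, with a map $\pi_{uy}:\mathcal A\to\mathcal B$ on each edge. A labeling satisfies the edge $uy$ if $\pi_{uy}$ sends the label of $u$ to the label of $y$. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances (YES) from those in which no labeling satisfies more than an $\eta$ fraction of the edges (NO). The degrees $d_U,d_Y$ and the label sets depend only on $\eta$.

Fix an integer $K\ge22$, and put $\eta=K^{-5}$ and $m_0=|U|$. Let $X$ consist of all tuples $(y,u_1,\dots,u_K,f)$, where $y\in Y$, each $u_j$ is a neighbor of $y$, and $f:\mathcal B\to[K]$. For $u\in U$ and $a\in\mathcal A$, define
$$T_{u,a}=\{(y,u_1,\dots,u_K,f)\in X:\ y\sim u,\ \ u_j=u\text{ for }j=f(\pi_{uy}(a))\}.$$
Each set has $D_0=d_Ud_Y^{K-1}K^{|\mathcal B|}$ elements, and $|X|=m_0D_0$. Each element lies in at most $K|\mathcal A|$ sets. For a subfamily $\mathcal F$, let $L(e)$ be the number of its members that contain $e$.

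**Lemma C.2.** *In the YES case, some $m_0$ of the sets partition $X$. In the NO case:*

1. *if $L(e)<K$ for all $e$, then $|\mathcal F|\le m_0/K$;*
2. *if $|\mathcal F|\ge m_0$, then $\mathbb E(L-1)^2\ge1-21/K$, where $e$ is uniform in $X$.*

*Proof.* Suppose that a labeling $(a_u,b_y)$ satisfies all edges. A tuple lies in $T_{u,a_u}$ exactly when $u=u_{f(b_y)}$, so these sets partition $X$.

Now consider the NO case, and let $A_u=\{a:T_{u,a}\in\mathcal F\}$.

*Part 1.* Taking $f\equiv1$ and $u_1=u$ shows that $|A_u|<K$. Let $U'=\{u:A_u\ne\emptyset\}$, and choose $a_u\in A_u$ for each $u\in U'$. At any $y$, the neighbors in $U'$ have fewer than $K$ distinct projections $\pi_{uy}(a_u)$. Otherwise, a map $f$ sending $K$ of them to $1,\dots,K$ would give an element covered $K$ times. Giving each $y$ its most frequent projection satisfies at least a $|U'|/(Km_0)$ fraction of the edges. Hence $|\mathcal F|\le K|U'|\le K^2\eta m_0\le m_0/K$.

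*Part 2.* Let $\mu=\mathbb EL=\mathbb E_u|A_u|\ge1$. We may assume that $\mathbb E(L-1)^2<1$, so $\mu<2$ and $\mathbb EL^2<4$. Write $L=\sum_jL_j$, where
$$L_j=|\{a\in A_{u_j}:f(\pi_{u_jy}(a))=j\}|.$$
The average of $L_j$ over $f$ is $|A_{u_j}|/K$. Therefore $4>\sum_j\mathbb EL_j^2\ge\mathbb E_u|A_u|^2/K$. Let $A'_u=A_u$ if $|A_u|\le K^2$, and let $A'_u=\emptyset$ otherwise. Then $\mathbb E_u|A'_u|\ge\mu-4/K$.

Choose $y$ uniformly, with two independent uniform neighbors $u,u'$. By Jensen's inequality, the expected number of pairs in $A'_u\times A'_{u'}$ is at least $(\mu-4/K)^2\ge\mu^2-16/K$.

The expected number of these pairs with equal projections at $y$ is at most $K^4\eta=1/K$. To see this, give each $u$ a random label from $A'_u$. Independently, let each $y$ project a random label from $A'_{u'}$ for a random neighbor $u'$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $K^{-4}$ times the number in question.

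For $j\ne j'$, a pair with distinct projections contributes $K^{-2}$ to the average of $L_jL_{j'}$ over $f$. Thus
$$\mathbb E[L(L-1)]\ge\sum_{j\ne j'}\mathbb E[L_jL_{j'}]\ge(1-1/K)(\mu^2-17/K)\ge\mu^2-21/K .$$
Finally, $\mathbb E(L-1)^2=\mathbb E[L(L-1)]-\mu+1\ge1-21/K$. ∎

### C.3 Parts (a) and (c)

Let $m\ge m_0$. Take the incidence vectors in $\mathbb R^X$ of all the sets, together with $m-m_0$ zero vectors. Subtract $\mathbf 1/m$ from each of them to obtain the $z_i$.

In the YES case, choose the partition and all the padding vectors. Then $b_C=0$. When $\mathbf 1^\top q=0$, $Z_Cq$ is the corresponding combination of disjoint incidence vectors. Hence $F(C)\le s\sqrt{D_0}$.

In the NO case, every coreset contains at least $m_0$ sets, and $b_C=L-\mathbf 1$. Lemma C.2 gives $F(C)\ge\sqrt{(1-21/K)m_0D_0}$.

Any ratio below $\sqrt{(1-21/K)m_0}/s$ therefore separates the two cases.

For (a), take $m=m_0$ and $K$ large, and use $m/s^2=m/S^2-1$.

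For (c), take $K=42$ and $h=(D_0+|\mathcal A|+2)m_0$. Reach the prescribed $k$, $m$ and $n-m$ by adding zero coordinates, padding vectors and long vectors, respectively. The gap is at least $\sqrt{m_0}/(2S)=\Omega(\sqrt h/S)$. ∎

### C.4 Hardness in Corollary 3.3

**Construction.** The incidence graph of the set system has bounded degree. Properly color its edges with a constant number $J$ of colors, and write $\chi(e,T)$ for the color of an edge. Put $\xi=1/(K|\mathcal A|)$ and $G=4K+4$.

By Dirichlet's theorem there are arbitrarily large primes $P\equiv-1\pmod{4D_0}$. Paley's construction gives a Hadamard matrix of order $P+1$. Its Kronecker square, normalized, is a rational orthogonal matrix $H$ of order $D=(P+1)^2$ with all entries $\pm D^{-1/2}$. Choose $P$ so that $r=D/D_0$ meets the condition of Lemma A.3, and fix the permutations given there. These objects depend only on $K$, so the reduction is deterministic.

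Let $X'=X\times[r]\times[N]$ and $k_1=|X'|=m_0ND$. Replace each set $T$ by its $N$ *lifts*
$$T^p=\{(e,i,p'):\ e\in T,\ \varphi_{\chi(e,T),i}(p')=p\},\qquad p\in[N].$$
Each lift has $D$ elements, and the lifts of $T$ partition $T\times[r]\times[N]$. Place the $D$ columns of $H$ on the coordinates of each lift. This gives $n_1=|\mathcal A|k_1$ unit vectors in $\mathbb R^{k_1}$.

**YES case.** The lifts of the sets in the partition form a partition of $X'$. Their vectors form an orthonormal basis.

**NO case.** Select any $k_1$ vectors, and let $M$ be the sum of their outer products. We may assume that $\|M\|\le4$. Suppose that a fraction $x$ of the vectors on some lift is selected. They contribute a projection whose diagonal on that lift is constantly $x$. These fractions sum to $m_0N$ over all lifts.

Call a lift *heavy* if $x>4/K$. Call a set *crowded* if at least $\xi N$ of its lifts are heavy. Suppose that some $e\in X$ lies in $K$ crowded sets. Their colors at $e$ are distinct, so Lemma A.3(1) gives an element $(e,i,p)$ in $K$ heavy lifts. The diagonal entry of $M$ there exceeds $4$, a contradiction. By Lemma C.2(1), at most $m_0/K$ sets are crowded. The number of heavy lifts is therefore at most
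$$m_0N/K+\xi N|\mathcal A|m_0=2m_0N/K.$$

Next we count the lifts on short cycles. Label the incidence between $(e,i,p')$ and $T^p$ by $(\chi(e,T),i)$. Distinct incidences at a common vertex have distinct labels. So a cycle through $T^p$ spells a reduced word of the same length that fixes $p$. By Lemma A.3(2), at most $\xi N|\mathcal A|m_0=m_0N/K$ lifts lie on cycles of length at most $G$.

Discard these lifts, the heavy lifts, and the lifts with $x=0$. This decreases $M$ in the semidefinite order. The remaining fractions sum to at least $(1-3/K)m_0N$, so the average diagonal entry is at least $1-3/K$. Lemma A.2 with $\delta=4/K$ gives
$$\|M\|\ge4\Big(1-\frac4{\sqrt K}\Big)\frac K{K+1}.$$
The right-hand side tends to $4$ as $K\to\infty$. ∎

### C.5 Part (b)

Take the vectors of Section C.4, with $K$ so large that the NO case has spectral norm at least $2-\varepsilon'$ and $k_1^{-1/2}\le\varepsilon'$. Choose $m$, polynomial in $k_1$, with $S(m)\ge k_1+2=k$ and $m\ge n_1/\varepsilon'$. Add $m-k_1$ zero vectors.

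In the YES case, the orthonormal basis together with the zeros gives $F(C)\le\sqrt{k_1}+s\le(1+\varepsilon')s$.

In the NO case, every coreset has between $k_1$ and $n_1$ nonzero vectors. Hence $\|M_C\|\ge(2-\varepsilon')^2$, and $b_Cb_C^\top\preceq n_1M_C$ by Cauchy–Schwarz. Trying $\pm q$ in Lemma 2.1 gives
$$F(C)\ge s\,\|M_C-b_Cb_C^\top/m\|^{1/2}\ge\sqrt{1-\varepsilon'}\,(2-\varepsilon')\,s .$$
For small $\varepsilon'$ the gap exceeds $2-\varepsilon$. ∎

### C.6 Consequence for the validation bound

Each reduction gives a YES upper bound $F_1$ and a NO lower bound $F_2$. Their quotient $F_2/F_1$ exceeds the stated ratio $\Gamma$ by a constant factor. In Lemma C.1, $R(C)=\tau\beta_0F(C)/m$, where $F$ is computed from the $\tilde z_i$.

Take $\tau$ so small that $\tau F_2<m$. Use one validation instance whose signed feature vector is a rational unit vector with last coordinate strictly between $\tau\Gamma F_1/m$ and $\tau F_2/m$. Its margin is $\beta_0$ times that coordinate. In the YES case the margin exceeds $\Gamma R^*$, so an optimal coreset has error bound $0$. In the NO case the margin is below $R(C)$ for every coreset, so the bound is always $1$. ∎
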